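# Exact Distributed Weighted Least-Squares Estimation in Loopy Networks in a Square-Root Number of Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a network of $I$ nodes, with self measurements and pair-wise joint measurements, in which each node wants its own part of the centralized weighted least-squares (WLS) estimate. On an acyclic graph, a known message-passing algorithm delivers this estimate exactly, in as many steps as the diameter $D$. On a cyclic graph, its finite-step guarantee covers only the sub-problem within a node's loop-free depth. We ask what it costs to remain exact in the presence of loops. We show that every connected network admits a linear algorithm, with gains designed off-line, that sends one state-sized vector per link and step and returns the exact estimate after $O(D+\sqrt I\log I)$ steps. The constant does not depend on degrees, state dimensions or signal-to-noise ratios. Known general methods with messages of this size take on the order of $I$ steps. With $w$ vectors per link, $\sqrt I$ becomes $\sqrt{I/w}$. This trade-off is optimal in the worst case up to a factor $\log^{3/2}I$, even for graphs of degree three with any prescribed loop-free depth. We also study the WLS estimates built from neighbourhoods. Their cost can become exponential one hop beyond the loop-free depth, and it can far exceed that of the centralized estimate.

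**Keywords:** Distributed statistical estimation, weighted least squares, finite-time convergence.

## 1 Introduction

In power grids and large sensor networks, a node usually needs only its own state, although measurements from the whole network carry information about it. A distributed estimator extracts this information through exchanges between neighbours. Its main costs are the number of exchanges and the size of the messages.

For acyclic graphs, the distributed WLS (DWLS) algorithm of [2] keeps both costs low. It sends one state-sized vector per link and step, and it is exact after $D$ steps. Sui, Marelli, Fu and Lu [1] studied it on cyclic graphs. After $r$ steps, a node holds the WLS estimate built from its $r$-hop neighbourhood, provided that $r$ does not exceed its loop-free depth. Beyond that point, [1] bounds the error, under conditions on sparsity and signal-to-noise ratio.

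The available methods for cyclic graphs fall into three classes.

The first class is asymptotic. It contains the Richardson method of [3] and the DWLS algorithm itself, which converges for scalar states [4] and, under further conditions, for vector states [5]. Recent hierarchical accelerations [6] also belong here.

The second class is exact in finite time but uses large messages. In [7], nodes exchange estimates of the whole state. Feedback message passing [8] carries an extra vector for each node of a set meeting all loops. Such a set may need a fixed fraction of the nodes, even when all degrees are three.

The third class is exact in finite time with small messages. It relies on precomputed gains, derived from observability or from a polynomial in a network matrix [9,10]. These methods take on the order of $I$ steps in general, as does collecting all data at one node. To our knowledge, no better general bound is known for exact WLS estimation.

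A related result in distributed computing is that Laplacian systems can be solved approximately in $I^{o(1)}(D+\sqrt I)$ steps, which is nearly optimal in that model [11]. That method needs no off-line design and uses finite precision. However, it is not exact, and vector-valued estimation problems lack the Laplacian structure on which it depends.

In this paper we ask how far the two exactness properties of the DWLS algorithm can be extended to cyclic graphs, by any algorithm. For the centralized estimate, we reduce the order-$I$ bound of the third class to $O(D+\sqrt I\log I)$ and prove a nearly matching lower bound. For the neighbourhood estimates, we find the worst-case exponential growth rate of the traffic, and show that it is already attained one hop beyond the loop-free depth.

Several tools are borrowed. Eberly et al. [12,13] introduced sparse block Krylov bases, with which a central computer can apply the inverse of a sparse matrix quickly after preprocessing. Lemma 4 recasts their construction in the Cauchy-like form of [14]. Lemmas 1 and 2 are node versions of the decomposition and routing arguments of [15,16]; see [18] for the use of such decompositions in distributed computing. Our contribution to the upper bound is to show that the inversion can be carried out on the graph of the matrix itself, whatever its bottlenecks. The first lower bound adapts the graph and moving cut of [19,20]. All our lower bounds count dimensions in the manner of [21].

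Section 2 states the problem. Sections 3 and 4 prepare the graph and matrix tools. Section 5 treats the centralized estimate, Section 6 treats the neighbourhood estimates, and Section 7 concludes. The proofs of Lemmas 1–4 are in the Appendix.

## 2 Problem Formulation

We use the model of [1]. There are $I\ge2$ nodes, and node $i$ has an unknown deterministic state $x_i\in\mathbb R^{n_i}$. The self and joint measurements are

$$z_i=C_ix_i+v_i,\qquad z_{i,j}=C_{i,j}x_i+C_{j,i}x_j+v_{i,j},\tag{1}$$

with independent zero-mean noises of covariances $R_i>0$ and $R_{i,j}>0$. The graph $\mathcal G$ has one two-way link for each joint measurement. It is connected and has diameter $D$. Let $\mathcal N_i$ be the set of neighbours of $i$, and put $\bar n=\max_i n_i$ and $\bar u=\max_i|\mathcal N_i|-1$.

The centralized estimate is $\hat x=Q^{-1}q$, where

$$\begin{aligned}
q_i&=C_i^TR_i^{-1}z_i+\sum_{j\in\mathcal N_i}C_{i,j}^TR_{i,j}^{-1}z_{i,j},\\
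Q_{ii}&=C_i^TR_i^{-1}C_i+\sum_{j\in\mathcal N_i}C_{i,j}^TR_{i,j}^{-1}C_{i,j}.
\end{aligned}$$

For neighbours, $Q_{ij}=C_{i,j}^TR_{i,j}^{-1}C_{j,i}$. All other blocks vanish.

**Assumption 1.** $Q>0$.

This only requires the estimate to be unique, and is weaker than the assumption $C_i^TR_i^{-1}C_i>0$ of [1].

**Definition 1.** A *packet* is a vector in $\mathbb R^{\bar n}$. An *algorithm of width $w$* runs in synchronous steps. Node $i$ starts with $z_i$ and $z_{i,j}$, $j\in\mathcal N_i$, and may store whatever it receives. In each step it sends at most $w$ packets to each neighbour, their number being fixed in advance. Each packet is a continuous function of the sender's data. These functions may be designed off-line from $\mathcal G$ and all the model matrices. The algorithm is *linear* if its packets and outputs are linear in the data.

Continuity prevents several real numbers from being encoded in one. The DWLS algorithm is linear and has width one, since its information matrices do not depend on the measurements.

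**Notation.** The *$r$-ball* of node $i$ is the subgraph induced by the nodes within distance $r$ of $i$. The WLS estimate of $x_i$ from the measurements of this subgraph is $\hat x_i^{[r]}$, written $\hat x_i^{\mathrm{WLS}}(r+1)$ in [1]. The *loop-free depth* $l_i$ is the largest $r$ for which the $r$-ball is acyclic. If every cycle has at least $2l+2$ links, then $l_i\ge l$ for all $i$. Identity matrices are denoted by $\mathbf I$. In counts of steps, nodes and packets, $O(\cdot)$ hides an absolute constant. Given $w$, we put

$$m=\left\lceil\sqrt{I/w}\,\right\rceil,\qquad H=m\log_2(2I),\qquad\text{so that}\quad I/m\le wm.\tag{2}$$

## 3 Graph Representations

We first remove a small set of nodes, so that no remaining component has a bottleneck. We then show that each component can store a rectangular array and transpose it quickly.

### 3.1 Decomposition into expanding components

For a set $Y$ of nodes of a graph $X$, let $\partial Y$ be the set of nodes outside $Y$ that have a neighbour in $Y$.

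**Definition 2.** A connected graph $X$ is *expanding* if $|\partial Y|\ge|Y|/m$ whenever $|Y|\le|X|/2$.

**Lemma 1.** There is a set $S$ of at most $wH$ nodes such that every component of $\mathcal G-S$ is expanding.

**Lemma 2.** Let $X$ be expanding, with at most $I$ nodes. Take a list of pairs of nodes in which each node occurs at most four times. The pairs can be joined by simple paths of length $O(H)$ so that each node lies on $O(H)$ of the paths. In particular, $X$ has diameter $O(H)$.

Paths are turned into schedules by the following theorem of Leighton, Maggs and Rao.

**Proposition 1 ([17]).** Suppose that packets are assigned simple paths of length at most $d$, and that each link lies on at most $\kappa$ of the paths. Then all packets can be delivered in $O(\kappa+d)$ steps, with at most one packet crossing each link in each step.

At width $w$ the bound becomes $O(\kappa/w+d)$. To see this, replace each link by $w$ parallel links and divide its paths evenly among them.

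### 3.2 Representation as an array

Let $X$ be expanding, with $n$ nodes, where $m<n\le I$. Put $s=\lceil n/m\rceil$. Then $n\le sm\le2n$, and $s\le2wm$ by (2).

Fix a breadth-first spanning tree of $X$, and list its nodes in depth-first preorder. Replace each node in the list by one or two consecutive *slots*, so that there are $sm$ slots in total. Cut the list into $s$ consecutive runs of length $m$, called *row teams*. Separately, cut it into $m$ consecutive runs of length $s$, called *column teams*. The *leader* of a team is the node owning its first slot.

An $s\times m$ array of packets is *stored by rows* if each row is held by the corresponding row leader. It is *stored by columns* if each column is held by the corresponding column leader.

**Lemma 3.** Each of the following operations takes $O(H)$ steps at width $w$, using only links of $X$.

1. Every slot holds a list of $m$ packets, and each row leader obtains the sum of the lists in its team.
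2. Each row leader sends a list of $m$ packets to all slots in its team.
3. An array stored by rows becomes stored by columns, or conversely.

## 4 Preliminaries

The next lemma writes an inverse as a product of factors suited to these operations.

**Lemma 4.** Let $P>0$ be an $mp\times mp$ matrix, and let $U=[\mathbf I_p,\dots,\mathbf I_p]^T$ have $m$ blocks. There is a diagonal matrix $\Delta>0$ such that, with

$$A=\Delta P\Delta,\qquad K=[U,AU,\dots,A^{m-1}U],$$

we have

$$P^{-1}=\Delta K\,(\Theta_1\otimes\mathbf I_p)\,E\,(\Theta_2\otimes\mathbf I_{2p})\,F\,(\Theta_3\otimes\mathbf I_p)\,K^T\Delta.\tag{3}$$

Here $\Theta_1,\Theta_2,\Theta_3$ are $m\times m$ matrices. The matrices $E$ and $F$ are block diagonal, with $m$ blocks of size $p\times2p$ and $2p\times p$, respectively.

Our lower bounds use the following fact.

**Lemma 5.** Let $M$ be a matrix. If $B$ continuous real functions of a vector $\xi$ determine $M\xi$, then $B\ge\operatorname{rank}M$.

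*Proof.* Restrict $\xi$ to a subspace of dimension $\operatorname{rank}M$ on which $M$ is injective. The functions give a continuous injection of this subspace into $\mathbb R^B$. The claim follows from invariance of domain. ∎

## 5 Number of Steps for the Centralized Estimate

### 5.1 Main results

**Theorem 1.** Under Assumption 1, for every integer $w\ge1$ there is a linear algorithm of width $w$ that gives every node $i$ the exact estimate $\hat x_i$ after

$$O\!\left(D+\left\lceil\sqrt{I/w}\,\right\rceil\log I\right)$$

steps.

**Theorem 2.** For all integers $w\ge1$ and $l\ge0$, there are arbitrarily large graphs of maximum degree three, with $l_i\ge l$ for all $i$ and $D\le2\log_2I+2l$, having the following property. For scalar states and measurements, unit noise variances and almost every choice of the coefficients in (1), any algorithm of width $w$ that gives every node its exact estimate takes at least

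$$\frac14\sqrt{\frac{I}{w\log_2I}}$$

steps.

**Remark 1.** Eliminating a leaf from $Q\hat x=q$ changes only the diagonal block and right-hand side of its neighbour. Pendant trees can therefore be removed in $D$ steps and restored by back-substitution in $D$ more. Hence $I$ in Theorem 1 may be replaced by the number of nodes that remain. For an acyclic graph this recovers the order $D$ of [2].

**Remark 2.** Unlike the DWLS algorithm, the algorithm of Theorem 1 needs the whole model at the design stage. The design is done once, serves every later set of measurements, and also yields the exact error covariances. As in [9,10], arithmetic is assumed exact. The matrix $K$ may be badly conditioned, and we make no claim about finite precision.

### 5.2 Proof of Theorem 1

By adding decoupled dummy coordinates, we may assume that every state has dimension $\bar n$. We begin with a single component.

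**Lemma 6.** Let $X$ be an expanding induced subgraph of $\mathcal G$, and let each of its nodes hold its block of a vector $b$. A linear algorithm of width $w$, using only links of $X$, gives each node its block of $Q_{XX}^{-1}b$ in $O(H)$ steps.

*Proof.* If $|X|\le m$, collect $b$ at one node, solve there, and return the blocks. Proposition 1 gives $O(m)$ steps.

Otherwise, use the slots of Section 3.2. Place each node's state in its first slot. Give each additional slot a decoupled dummy state, with identity diagonal block and zero right-hand side. Let $P>0$ be the resulting extension of $Q_{XX}$. Order its variables in $m$ blocks of size $p=s\bar n$, where block $t$ consists of the $t$-th slots of all row teams. Then $U^T$ sums over each row team, and $U$ copies one packet to all slots of each row team.

We apply the factors of (3) from right to left. Multiplication by $\Delta$ is local. Multiplication by $A$ takes one step, since $A$ couples only slots of equal or adjacent nodes.

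To apply $K^T$ to a vector $y$, the nodes compute and store their blocks of $y,Ay,\dots,A^{m-1}y$. Operation 1 of Lemma 3 then produces the $s\times m$ array whose column $t$ is $U^TA^{t-1}y$. Since $A$ is symmetric, this array is $K^Ty$, and it is stored by rows.

A factor $\Theta\otimes\mathbf I$ acts on each row separately, so the row leaders apply it without communication. The factors $E$ and $F$ act on each column separately, so the column leaders apply them without communication. Between $F$ and $E$ the array has $2s$ rows, and we treat it as two arrays with $s$ rows each. The five middle factors thus need four changes between row and column storage. Operation 3 performs each change in $O(H)$ steps.

Finally, let $c_1,\dots,c_m$ be the columns of the resulting array, which is stored by rows. Operation 2 gives every slot its blocks of $Uc_1,\dots,Uc_m$. Horner's rule then evaluates $Kc=\sum_tA^{t-1}Uc_t$ in $m-1$ steps. The total is $O(H)$. ∎

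Now take $S$ from Lemma 1, and let $\bar S$ be its complement. The matrix $Q_{\bar S\bar S}$ is block diagonal, with one block for each expanding component. The Schur complement

$$\Psi=Q_{SS}-Q_{S\bar S}Q_{\bar S\bar S}^{-1}Q_{\bar SS}$$

is positive definite and is computed off-line.

> **Algorithm 1: Exact distributed WLS estimation.**
>
> 1. The components compute $y=Q_{\bar S\bar S}^{-1}q_{\bar S}$ by Lemma 6.
> 2. The nodes of $S$ form their blocks of $e=q_S-Q_{S\bar S}y$ and send them to node 1.
> 3. Node 1 computes $\hat x_S=\Psi^{-1}e$ and returns each block to its owner.
> 4. The components compute $\hat x_{\bar S}=Q_{\bar S\bar S}^{-1}(q_{\bar S}-Q_{\bar SS}\hat x_S)$ by Lemma 6.

This is block elimination, so its output is $Q^{-1}q$. If $S$ is empty, the first stage suffices.

The components share no links and work in parallel, so stages 1 and 4 take $O(H)$ steps. The products with $Q_{S\bar S}$ and $Q_{\bar SS}$ take one step each. Stages 2 and 3 each move $|S|\le wH$ packets along shortest paths of $\mathcal G$. By Proposition 1, they take $O(H+D)$ steps. This proves Theorem 1. ∎

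### 5.3 Proof of Theorem 2

*The graph.* Let $g=2l+1$ and $L=2^b$, where $b\ge1$ is arbitrary. Let $k$ be the least power of two with $k\ge wbLg$. Take a complete binary tree with $kL$ leaves. Label the leaves from left to right, in lexicographic order, by the pairs $(a,j)$ with $0\le a<L$ and $1\le j\le k$. For $a<L-1$, join $(a,j)$ to $(a+1,j)$ by a new path with $g$ links.

All degrees are at most three. Every cycle contains a whole new path and at least one further link, so $l_i\ge l$ for all $i$. Moreover,

$$kL\le I\le2kLg\le4wb(Lg)^2,\qquad D\le2\log_2(kL)+2l.\tag{4}$$

*The rank.* Set all measurements to zero, except for the self measurements $\xi\in\mathbb R^k$ of the leaves $(0,j)$. The estimates at the leaves $(L-1,j)$ form a vector $M\xi$, and $\det M$ is a rational function of the coefficients.

Suppose that the coefficients on tree links are zero and all others are one. Then $Q$ splits into isolated entries and $k$ positive definite tridiagonal matrices with nonzero off-diagonals. The corner entries of their inverses are nonzero, so $M$ is diagonal and invertible. Hence $\det M$ is not identically zero, and $\operatorname{rank}M=k$ for almost all coefficients.

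*The moving cut.* Give leaf $(a,j)$ the position $ag$, and number the nodes along the new paths by the intermediate integers. Give each internal tree node the least position of a leaf below it. Let $W_t$ be the set of nodes with position greater than $t$.

A link from outside $W_{t-1}$ into $W_t$ joins a position at most $t-1$ to a position at least $t+1$. It must therefore lead from a tree node of depth less than $b$ to its right child. At each such depth, different nodes cover disjoint ranges of positions, and at most one range contains $t$. So there are at most $b$ such links for each $t$. Call the scalars that they carry into $W_t$ at step $t$ the *crossing scalars*.

The initial data of $W_0$ are zero. By induction, the data of $W_t$ after step $t$ are determined by the crossing scalars of steps $1,\dots,t$.

Suppose that the algorithm stops after $T<(L-1)g$ steps. The leaves $(L-1,j)$ belong to $W_T$, so at most $wbT$ continuous functions of $\xi$ determine $M\xi$. Since $wbT<k$, this contradicts Lemma 5. Hence $T\ge(L-1)g\ge Lg/2$. The result follows from (4) and $b\le\log_2I$. ∎

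## 6 Traffic for the Neighbourhood Estimates

In this section we assume, as in [1], that $C_i^TR_i^{-1}C_i>0$ for all $i$, so that every $\hat x_i^{[r]}$ is defined. The *traffic* of an algorithm is the largest total number of packets sent over one link in one direction.

Our lower bounds use the scalar model

$$z_i=x_i+v_i,\qquad z_{i,j}=c\,(x_i+x_j)+v_{i,j},\tag{5}$$

with unit noise variances. Up to a common noise scale, each coordinate of the system simulated in [1] has this form.

### 6.1 Main result

**Theorem 3.**

1. If $\bar u\ge2$, a linear algorithm gives every node $\hat x_i^{[r]}$ in $r$ steps, with traffic at most $6\bar u^{\lfloor r/2\rfloor}$.
2. For all $\bar u\ge2$ and $l\ge2$, there is a graph of maximum degree $\bar u+1$, with $l_i\ge l$ for all $i$, such that the following holds for model (5) and all but finitely many $c$. Any algorithm giving every node $\hat x_i^{[l+1]}$ has traffic at least $\frac12\bar u^{\lfloor l/2\rfloor}-1$.
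3. There are arbitrarily large graphs with $D\le5$ such that the following holds for model (5) and every $c\ne0$. Any algorithm giving every node $\hat x_i^{[3]}$ has traffic at least $I/(4\log_2I)$.

Both lower bounds hold for any number of steps.

**Remark 3.** On the graphs of part 2, the DWLS algorithm computes all $\hat x_i^{[l]}$ with traffic $l$. One further hop raises the necessary traffic to the order of $\bar u^{\lfloor l/2\rfloor}$, which matches part 1 when $l$ is even. On the graphs of part 3, Theorem 1 gives the centralized estimate with traffic $O(\sqrt I\log I)$. There, the estimate using all measurements is much cheaper than the one using only nearby measurements.

### 6.2 Proof of Theorem 3

#### 6.2.1 The upper bound

Node $j$ forms the packets $C_j^TR_j^{-1}z_j$ and $C_{j,k}^TR_{j,k}^{-1}z_{j,k}$, $k\in\mathcal N_j$. There are at most $\bar u+2$ of them. The estimate $\hat x_i^{[r]}$ is a sum, over the nodes $j$ in the $r$-ball of $i$, of linear functions of these packets.

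Put $f=\lfloor r/2\rfloor$. In the first $f$ steps, every node sends its packets to distance $f$ along its own breadth-first tree. For each pair $(i,j)$ within distance $r$, choose a node within distance $f$ of $j$ and $r-f$ of $i$. That node computes the contribution of $j$ to $\hat x_i^{[r]}$. In the last $r-f$ steps, these contributions are summed along the breadth-first tree of $i$, with one packet per tree link.

A directed link serves at most $\sum_{t<f}\bar u^t$ sources in the first phase, and at most $\sum_{t\le f}\bar u^t$ destinations in the second. The traffic is therefore at most

$$\frac{(\bar u+2)\bar u^f+\bar u^{f+1}}{\bar u-1}\le6\bar u^f.$$

#### 6.2.2 One hop beyond the loop-free depth

Put $h=\lfloor l/2\rfloor$ and $r=l+1$. Glue two complete $\bar u$-ary trees of height $h$ along their leaves. Let $\mathcal B$ be a finite connected covering graph of the result, with no cycle shorter than $2r$. Such a cover exists because the fundamental group of a graph is free, and hence residually finite.

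The graph $\mathcal B$ is a union of some number $\tau$ of complete trees, and each leaf belongs to exactly two of them. It has $\nu=\tau\bar u^h/2$ leaves. Two trees share at most one leaf, since $4h<2r$.

Take a copy $\mathcal B'$, and join each root of $\mathcal B$ to its copy by a path with $r-2h\in\{1,2\}$ links. The resulting graph is bipartite and has maximum degree $\bar u+1$. Within $\mathcal B$, distinct roots are at distance at least $2h$. Thus a cycle using the new paths has length at least $4h+2(r-2h)=2r$. It follows that $l_i\ge l$ for all $i$.

Set all measurements to zero, except for the self measurements $\xi$ at the leaves of $\mathcal B'$. The estimates $\hat x_i^{[r]}$ at the leaves of $\mathcal B$ form a vector $M\xi$. We claim that $\operatorname{rank}M\ge\nu-\tau$ for all but finitely many $c$.

For leaves $i,j$ of $\mathcal B$, let $\Gamma_{ij}$ count the trees containing both. Then $\operatorname{rank}\Gamma\le\tau$, the diagonal entries equal two, and the other entries are zero or one. The copy $j'$ of $j$ is at distance at least $r$ from $i$, and exactly $\Gamma_{ij}$ paths of length $r$ join them. In particular, $M_{ij}=0$ when $\Gamma_{ij}=0$.

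Put $\varepsilon=c^2$. The information matrix of the $r$-ball of $i$ is

$$\mathbf I+\varepsilon(\mathrm{Deg}+\mathrm{Adj}),\tag{6}$$

where $\mathrm{Deg}$ and $\mathrm{Adj}$ are the degree and adjacency matrices of the ball. If $\Gamma_{ij}>0$, then $M_{ij}$ is the $(i,j')$ entry of its inverse.

Expand this inverse in powers of $-\varepsilon$. The first nonzero term of the entry has order $r$ and counts the shortest paths. By bipartiteness, the next term is the sum of the degrees along those paths. In the ball, $j'$ has degree $\Gamma_{ij}$. The other nodes on a shortest path keep their full degrees, whose sum $\sigma$ does not depend on the path. Therefore, as $\varepsilon\to0$,

$$M_{ij}=(-\varepsilon)^r\,\Gamma_{ij}\bigl[1-\varepsilon(\sigma+\Gamma_{ij})\bigr]+O(\varepsilon^{r+2}).$$

The entrywise square of $\Gamma$ is $\Gamma+2\mathbf I$, so

$$(-\varepsilon)^{-r}M=\bigl[1-\varepsilon(\sigma+1)\bigr]\Gamma-2\varepsilon\bigl(\mathbf I+O(\varepsilon)\bigr).$$

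For small $\varepsilon>0$, this is an invertible matrix plus one of rank at most $\tau$. Hence some minor of $M$ of order $\nu-\tau$ is a nonzero rational function of $\varepsilon$, which proves the claim.

The initial data in $\mathcal B$ are zero, and only $\tau$ links enter $\mathcal B$. By Lemma 5, one of them carries at least $(\nu-\tau)/\tau=\bar u^h/2-1$ scalars.

#### 6.2.3 Nearly linear traffic

Take hubs $1,\dots,k$, and one node for each nonempty set $\alpha\subseteq\{1,\dots,k\}$. Join node $\alpha$ to the hubs in $\alpha$. Take a primed copy of this graph, and join each hub to its copy. The result is bipartite, with $I=2(2^k-1)+2k$ and $D\le5$.

Set all measurements to zero, except for the self measurements $\xi$ of the primed set nodes. The estimates $\hat x_\alpha^{[3]}$ at the unprimed set nodes form a vector $M\xi$.

The primed part of the 3-ball of $\alpha$ consists of the hubs in $\alpha$ and the nodes $\beta'$ with $\alpha\cap\beta\ne\emptyset$. Let $y$ be column $\alpha$ of the inverse of (6) for this ball. By symmetry, $y$ takes a common value $\eta_\alpha$ on its primed hubs. Changing signs on one side of the bipartition turns (6) into the identity plus a positive multiple of the Laplacian of a connected graph. The inverse of that matrix has positive entries, so $\eta_\alpha\ne0$.

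Row $\beta'$ of the equation for $y$ now gives

$$M_{\alpha\beta}=-\eta_\alpha\,\varphi(|\alpha\cap\beta|),\qquad \varphi(t)=\frac{\varepsilon t}{1+\varepsilon t}.$$

This also holds when $\alpha\cap\beta=\emptyset$. By Newton's forward-difference formula,

$$\varphi(|\alpha\cap\beta|)=\sum_{\emptyset\ne\gamma\subseteq\alpha\cap\beta}a_{|\gamma|},\qquad a_j=-\frac{(-\varepsilon)^j\,j!}{\prod_{t=1}^j(1+t\varepsilon)}\ne0.$$

Thus $M=-\operatorname{diag}(\eta_\alpha)\,Z\operatorname{diag}(a_{|\gamma|})Z^T$, where $Z_{\alpha\gamma}$ is one if $\gamma\subseteq\alpha$ and zero otherwise. When the sets are ordered by size, $Z$ is triangular with unit diagonal. Hence $\operatorname{rank}M=2^k-1$.

Only $k$ links enter the unprimed half. By Lemma 5, one of them carries at least $(2^k-1)/k\ge I/(4\log_2I)$ scalars. ∎

## 7 Conclusions

With gains designed off-line, the exact WLS estimate is available on every connected network after $O(D+\sqrt I\log I)$ steps, using state-sized messages. In the worst case, neither low degree nor a prescribed loop-free depth removes the square root. The other exactness property of the DWLS algorithm is much harder to extend: the neighbourhood estimates can require exponential traffic as soon as the first loops close. It remains open whether the logarithmic gap between Theorems 1 and 2 can be closed, and whether the same number of steps can be achieved with well-conditioned gains.

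## Appendix A: Proof of Lemma 1

Start with $S=\emptyset$. Suppose that a component $X$ of $\mathcal G-S$ contains a set $Y$ with $|Y|\le|X|/2$ and $|\partial Y|<|Y|/m$, the boundary being taken in $X$. Move $\partial Y$ into $S$, and charge $1/m$ to each node of $Y$. Since $X$ is connected, $\partial Y$ is nonempty, so this process terminates.

Whenever a node is charged, the size of its component is at least halved. Each node is therefore charged at most $\log_2I$ times. By (2), $|S|\le(I/m)\log_2I\le wH$. ∎

## Appendix B: Proof of Lemma 2

Let $n=|X|$, which we may assume is at least two. Every set $B$ of nodes satisfies

$$|\partial B|\ge\frac{\min\{|B|,\,n-|B|\}}{2m}.\tag{7}$$

For $|B|\le n/2$ this follows from the definition. Otherwise, apply the definition to $Y=X\setminus(B\cup\partial B)$. Its boundary lies in $\partial B$, so $m|\partial B|\ge n-|B|-|\partial B|$, which gives (7).

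A *fan* is a family of simple paths $P_v$, one from each node $v$, ending at a common node. Given a probability vector $\mu$ on the nodes, we construct a fan whose paths have length $O(H)$ and satisfy

$$\sum_v\mu(P_v)=O(H).\tag{8}$$

Here the weight of a path or set is the sum of the weights of its nodes.

*Step 1: a large core.* Give node $v$ the weight $\omega(v)=\mu(v)+1/n$, so that $\omega(X)=2$. Put $\rho=20m\ln(4n)/n$. Choose a node $o$, and let $d(v)$ be the least weight of a path from $o$ to $v$. For $t\ge0$, define

$$B_t=\{v:d(v)\le t\},\qquad Z_t=\{v:d(v)-\omega(v)\le t<d(v)\}.$$

Then $\partial B_t\subseteq Z_t$ and $o\in B_t\cup Z_t$. Hence

$$f(t):=\frac1n+\int_0^t|Z_u|\,du\le2\,\omega(B_t\cup Z_t)\le4.$$

Since $f(0)=1/n$, some $t\le\rho$ satisfies $|Z_t|\le f(t)\ln(4n)/\rho$. For this $t$,

$$|Z_t|\le\frac{n}{10m}\,\omega(B_t\cup Z_t).$$

Delete $B_t\cup Z_t$, and repeat in the remaining graph with the same $n$, $\omega$ and $\rho$, until no node is left. The union $Z$ of the chosen sets $Z_t$ has at most $n/(5m)$ nodes. The chosen sets $B_t$ partition $X\setminus Z$, and no link joins two of them.

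If each had at most $n/4$ nodes, some union $Y$ of them would satisfy $n/4\le|Y|\le n/2$ and $\partial Y\subseteq Z$. This would force $|Z|\ge n/(4m)$, a contradiction. So there is a set $B$ of more than $n/4$ nodes, all joined to one node by paths of $\omega$-weight at most $\rho$. Each of these paths has at most $n\rho=O(H)$ nodes and $\mu$-weight at most $\rho$.

*Step 2: the remaining nodes.* Suppose that $k=n-|B|\ge1$. Now give weight $\mu(v)+1/k$ to the nodes outside $B$, and weight zero to those in $B$. Let $B_t$ consist of the nodes reachable from $B$ by a path of weight at most $t$. A node lies in $\partial B_t$ for a range of $t$ no longer than its weight, so

$$\int_0^\infty|\partial B_t|\,dt\le2.$$

While $n-|B_t|\ge k/2$, inequality (7) and $|B_t|\ge n/4$ give $|\partial B_t|\ge k/(8m)$. At $t=17m/k$, therefore, fewer than $k/2$ nodes remain outside $B_t$. Each new node is joined to $B$ by a path whose part outside $B$ has at most $17m$ nodes and $\mu$-weight at most $17m/k$. Replace $B$ by $B_t$, and repeat.

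There are at most $\log_2(2n)$ such stages. For each node, concatenate the pieces leading to the core with a path from Step 1, and erase any loops. A piece from a given stage is used only by the $k$ nodes outside $B$ at the start of that stage, and each of them uses at most one. So a stage adds at most $17m$ to each path length, and at most $17m$ to the sum in (8). The core paths add at most $n\rho$ to that sum. This proves (8).

*Step 3: choosing the routes.* Apply the minimax theorem to (8), over the finitely many fans obeying the above length bound. It gives an absolute constant $a$ and a random fan such that

$$\sum_v\Pr(u\in P_v)\le aH\qquad\text{for every node }u.$$

For each listed pair $(v,v')$, draw an independent fan and choose a simple path from $v$ to $v'$ in $P_v\cup P_{v'}$. The number $\Lambda_u$ of chosen paths through $u$ is a sum of independent indicators, with mean at most $4aH$. Thus $\mathbb E\,2^{\Lambda_u}\le e^{4aH}$, and

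$$\Pr\bigl(\Lambda_u\ge(8a+1)H\bigr)\le2^{-H}\le\frac1{2I}.$$

A union bound over the nodes completes the proof. ∎

## Appendix C: Proof of Lemma 3

By Lemma 2, the spanning tree has depth $O(H)$. Associate with each team the smallest subtree containing its nodes. The slots below any tree link form an interval of the list. A team's subtree contains that link only if the team has slots both inside and outside this interval. Hence each link belongs to the subtrees of at most two row teams and two column teams.

For operation 1, root each row team's subtree at its leader, and pipeline the $m$ partial sums towards the root. This takes $O(m+H)$ steps. Sharing a link between two teams at most doubles the time. Operation 2 pipelines the packets in the opposite direction.

For operation 3, move entry $(\alpha,t)$ of the array in three stages:

1. from row leader $\alpha$ to slot $t$ of its team;
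2. from there to slot $\alpha$ of column team $t$;
3. from there to column leader $t$.

The first and third stages use tree paths of length $O(H)$. They place at most $2m$ and $2s\le4wm$ packets on a link, respectively. The second stage permutes the slots, so each node occurs at most four times as an endpoint, and Lemma 2 applies. By Proposition 1, each stage takes $O(H)$ steps. The converse operation reverses the paths. ∎

## Appendix D: Proof of Lemma 4

*Step 1: $K$ can be made invertible.* Following [13], take $\Delta=\operatorname{diag}(\delta_1\mathbf I_p,\dots,\delta_m\mathbf I_p)$, and use induction on $m$. For $m=1$ we have $K=\mathbf I_p$.

For $m>1$, choose $\delta_1,\dots,\delta_{m-1}>0$ for the leading principal submatrix of $P$ with $m-1$ blocks. Denote the corresponding matrices by $A'$, $U'$ and $K'$. At $\delta_m=0$,

$$K=\begin{bmatrix}U'&A'K'\\ \mathbf I_p&0\end{bmatrix}.$$

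This matrix is invertible because $A'>0$ and $K'$ is invertible. By continuity, $K$ remains invertible for small $\delta_m>0$.

*Step 2: a low-rank identity.* Let $V_+$ and $V_-$ be the invertible Vandermonde matrices with entries $(\pm a)^{t-1}$, $1\le a,t\le m$. Put

$$\Omega=\operatorname{diag}(1,\dots,m)\otimes\mathbf I_p,\qquad \Phi_\pm=(V_\pm\otimes\mathbf I_p)K^{-1}.$$

For $0\le t<m$, block $a$ of $\Phi_\pm A^tU$ is $(\pm a)^t\mathbf I_p$. Hence the matrices

$$G_\pm=\pm\,\Omega\Phi_\pm-\Phi_\pm A$$

annihilate $U,AU,\dots,A^{m-2}U$. Since $K$ is invertible, $\operatorname{rank}G_\pm\le p$.

Let $W=\Phi_+A^{-1}\Phi_-^T$. Because $A$ is symmetric,

$$\Omega W+W\Omega=G_+A^{-1}\Phi_-^T-\Phi_+A^{-1}G_-^T.$$

The right-hand side has rank at most $2p$. Its blocks can therefore be written as $E_aF_b$, with $E_a$ of size $p\times2p$ and $F_b$ of size $2p\times p$. Comparing blocks gives $W_{ab}=E_aF_b/(a+b)$.

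*Step 3: the factorization.* Put $E=\operatorname{diag}(E_a)$, $F=\operatorname{diag}(F_b)$ and $[\Theta_2]_{ab}=1/(a+b)$. Then $W=E(\Theta_2\otimes\mathbf I_{2p})F$. Also,

$$P^{-1}=\Delta A^{-1}\Delta=\Delta\,\Phi_+^{-1}W\,\Phi_-^{-T}\Delta.$$

This is (3), with $\Theta_1=V_+^{-1}$ and $\Theta_3=V_-^{-T}$. ∎
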